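\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\T}{\mathrm{T}}
\newcommand{\be}{\bm{e}}
\newcommand{\one}{\bm{1}}

\title{\bf Multi-threshold Change Plane Model: Minimax Rates and Efficient Inference Beyond the $1/n$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-threshold change plane model, $s$ parallel hyperplanes with a common $d$-dimensional slope divide $n$ subjects into subgroups with different regression coefficients. Li, Li and Jin (2018) estimated the slope at rate $\sqrt{h/n}$, where $h$ is a bandwidth, and later work on a single plane reached $1/n$. We let the number of parameters grow almost as fast as $\sqrt n$ and prove that the minimax rate is $n^{-1}(\sqrt{d/s}+d/s)$, with no logarithmic factor. This is faster than $1/n$ exactly when $s/d\to\infty$. Our estimator integrates the thresholds out of the likelihood. It needs no initial value and no knowledge of $s$ or of the error law. For fixed $d$ and $s\to\infty$ it is asymptotically normal at rate $1/(n\sqrt s)$, and it attains the local asymptotic minimax bound. The regression coefficients keep the oracle property. The upper bounds hold for any error law with finite variance, and the lower bounds for a class that includes the normal, logistic and $t$ laws.
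\end{abstract}

\section{Introduction}

A subgroup rule is easiest to use in the clinic when it rests on one score. Patients are ranked by a linear combination of covariates, the ranking is cut at several thresholds, and each stratum receives its own regression model. All strata share the score, so every boundary between two strata carries information about it. This paper determines how that information adds up.

Fan, Song and Lu (2017) used a change plane to test for a subgroup with an enhanced treatment effect. Li, Li and Jin (2018) introduced the model with an unknown number $s$ of parallel planes, building on the splitting method of Li and Jin (2018) and the smoothed least squares of Seo and Linton (2007). They keep $s$ and all dimensions fixed, and they recover $s$ from a consistent initial slope. Their main theorem states that a local minimizer of a penalized smoothed criterion selects the right regressors and is asymptotically normal. Its rate for the slope and the thresholds is $\sqrt{h/n}$, where $h$ is the bandwidth.

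Later theory has concentrated on one plane. Mukherjee et al.\ (2023) proved asymptotic normality of the smoothed estimator for bandwidths down to $nh\to\infty$, so its rate can approach $1/n$. Yu and Fan (2021) and Kang et al.\ (2022) showed that unsmoothed least squares has rate $1/n$ and a non-normal limit. For a slope of growing dimension $d$, Mukherjee, Banerjee and Ritov (2022) obtained the rate $(d/n)\log(n/d)$ with the Huber loss. Ohnishi and Li (2026) studied a smoothed posterior, whose rate approaches $1/n$. For a scalar threshold variable, Bayes estimators are efficient (Yu, 2012, 2015); see also Gr{\o}nneberg, Hermansen and Hjort (2026) for several jumps. We know of no earlier result that gives the dependence of the optimal rate on the number of planes.

Our contribution has three parts. First, we show that the minimax rate for the slope is
\begin{equation}\label{rate}
\frac rn,\qquad\text{where } r=\sqrt{\frac ds}+\frac ds .
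\end{equation}
For bounded $s$ this is $d/n$, without a logarithm. For $s\gg d$ it is of smaller order than $1/n$. Second, for fixed $d$ and $s\to\infty$ we obtain a centered normal limit at rate $1/(n\sqrt s)$, identify the smallest possible asymptotic variance, and attain it with the error law unknown. Third, we recover $s$ without an initial estimator, and we prove the oracle property when the numbers of subgroups and regressors grow.

The main observation is that the change plane problem becomes regular in the slope once the threshold is integrated out. Several tools are borrowed. Thresholds whose number grows are incidental parameters in the sense of Neyman and Scott (1948), and removing such parameters by integration or invariance is classical (Kalbfleisch and Sprott, 1970; Moreira, 2009). Poisson limits and the analysis of Bayes estimators through likelihood ratios come from Ibragimov and Has'minskii (1981) and, for threshold models, from Yu (2012) and Yu and Fan (2021). Yu (2015) uses an estimated error density in a posterior for a threshold. We also use the square root of the likelihood (Walker and Hjort, 2001; Bhattacharya, Pati and Yang, 2019), a perturbed error density (Stone, 1975), and a selection rule of the type of Lepski (1990).

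Section 2 studies the integrated likelihood of a single plane. Section 3 gives the estimator for many planes and the main theorems. Section 4 discusses their limitations. All proofs are in the Supplementary Materials at the end.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\be$ for a unit vector. The symbol $\preceq$ is the usual order on symmetric matrices, and $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We put $l=\log n$ and $\psi(x)=\min(x^2,x)$. The positive constants $c,C$ may change between lines. They depend only on the constants in the conditions and on the error law, never on $n$, $s$ or the dimensions.

\section{Single threshold change plane (SCPL)}

Let $X\in\mathbb R^p$ be the regressors and $Z=(U,V^\T)^\T\in\mathbb R^{1+d}$ the grouping variables, with $d\ge1$. As in Seo and Linton (2007), we fix the scale of the score by writing it as $W=U+V^\T\theta$. The model with one threshold is
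\[
Y=X^\T\{\beta+\delta\one(W>a)\}+\epsilon .
\]
In the coordinate $w=n(W-a)$, the observations near the plane are approximately a Poisson process. We study that process first.

A \emph{plane model} consists of a finite measure $\mu$ on pairs $(x,v)$ and two positive conditional densities $g_0(y|x)$ and $g_1(y|x)$. Its data $\omega=\{(w_i,x_i,v_i,y_i)\}$ form a Poisson process with intensity $g_{\one(w>0)}(y|x)\,dw\,\mu(dx,dv)\,dy$, $w\in\mathbb R$. Put $\lambda=\log(g_1/g_0)$, with value $\lambda_i$ at the $i$th point. Moving the threshold by $\alpha/n$ and the slope by $u/n$ corresponds to the likelihood ratio
\[
\Lambda(\alpha,u)=\exp\Big[\sum_i\lambda_i\{\one(w_i+v_i^\T u>\alpha)-\one(w_i>0)\}\Big].
\]
We integrate over the threshold and define
\[
L(u)=\int_{\mathbb R}\Lambda(\alpha,u)\,d\alpha,\quad R(u)=\frac{L(u)}{L(0)},\quad
\pi_u(\alpha)=\frac{\Lambda(\alpha,u)}{L(u)},\quad \bar\alpha(u)=\int\alpha\,\pi_u(\alpha)\,d\alpha .
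\]
The score and the information of the integrated likelihood are
\begin{equation}\label{score}
S=\sum_iv_i\{\pi_0(w_i-)-\pi_0(w_i)\},\qquad J=E(SS^\T).
\end{equation}
We call the plane model \emph{regular}, with constants $\kappa\in(0,1/2]$ and $c_*,C_*>0$, if for all $\be,\alpha,u$,
\begin{gather}
\int e^{\kappa|\be^\T v|}d\mu\le C_*,\qquad \iint e^{\kappa|\lambda|}(g_0+g_1)\,dy\,d\mu\le C_*,\label{R1}\\
\int|\alpha-v^\T u|\,H^2\{g_0(\cdot|x),g_1(\cdot|x)\}\,d\mu\ge c_*(|\alpha|+\|u\|).\label{R2}
\end{gather}

\begin{proposition}\label{prop}
There are $c,c_1,C>0$ and $q>2$, depending only on $(\kappa,c_*,C_*)$, such that regular plane models have the following properties.
\begin{itemize}
\item[(a)] $ER(u)=1$, $ER(u)^{1/2}\le e^{-c\psi(\|u\|)}$ and $-E\log R(u)\le C\psi(\|u\|)$.
\item[(b)] $E\int e^{c_1|\alpha|}\pi_u\,d\alpha\le Ce^{C\|u\|}$ and $E\{R(u)\int e^{c_1|\alpha|}\pi_u\,d\alpha\}^{1/2}\le Ce^{-c\|u\|}$.
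\item[(c)] $ES=0$, $E|\be^\T S|^q\le C$ and $cI_d\preceq J\preceq CI_d$. As $\|u\|\to0$, uniformly over the models, $\|R(u)^{1/2}-1-u^\T S/2\|_2=o(\|u\|)$ and $\bar\alpha(u)-\bar\alpha(0)=o_p(1)$.
\item[(d)] Suppose that two sequences of such models satisfy
\begin{equation}\label{close}
\|\mu-\mu'\|_{\rm TV}+\iint(|g_0-g_0'|+|g_1-g_1'|)\,dy\,d\mu\to0 .
\end{equation}
Then $\|J-J'\|\to0$, and under a suitable coupling $\bar\alpha(0)-\bar\alpha'(0)=o_p(1)$.
\end{itemize}
\end{proposition}

\begin{remark}
Part (a) explains the rate (\ref{rate}). One plane with an unknown threshold supplies information of order $\|u\|^2$ against a small tilt $u$, and of order $\|u\|$ against a large one. With $s$ planes and $d$ directions, the balance $s\psi(\|u\|)\asymp d$ gives $\|u\|\asymp r$.
\end{remark}

\section{Multi-threshold change planes (MCPL)}

\subsection{Model and estimation}

We observe $n$ independent copies of $(Y,X,Z)$, where
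\begin{equation}\label{model}
Y=X^\T\Big\{\beta+\sum_{j=1}^s\delta_j\one(W>a_j)\Big\}+\epsilon,\qquad W=U+V^\T\theta,
\end{equation}
$a_1<\dots<a_s$, and $s$ is unknown. Put $\gamma=(\beta^\T,\delta_1^\T,\dots,\delta_s^\T)^\T$, and let $\beta_j=\beta+\delta_1+\dots+\delta_j$ be the coefficient of subgroup $j=0,\dots,s$.

The procedure uses a known bound $C_0$ on the parameters, a noise scale $\tau$ and a selection level $\nu_n$. Split the sample into parts $\mathcal S_1,\mathcal S_2$ of size $m=\lfloor n/l\rfloor$ and a main part $\mathcal S_3$ of size $N=n-2m$. Put
\[
D_k=(k+1)p+d,\qquad \eta_k=D_kl^7/n .
\]
Let $\varrho$ be the Huber loss, equal to $t^2$ for $|t|\le l$ and to $2l|t|-l^2$ otherwise. Let $\mathsf k_\tau(y)=e^{-|y|/\tau}/(2\tau)$ be the Laplace density.

\medskip\noindent{\bf The Locating Stage.}
\begin{itemize}
\item {\sl Step 1}: Let $\mathcal F_k$ be the set of regression functions of the form (\ref{model}) with $k$ thresholds, with $\|\theta\|,\|\beta_j\|,|a_j|\le C_0$ and all coordinates in $n^{-3}\mathbb Z$. Let $\check F_k$ minimize $Q(F)=m^{-1}\sum_{i\in\mathcal S_1}\varrho\{Y_i-F(X_i,Z_i)\}$ over $\mathcal F_k$. Set
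\[
\hat s=\min\{0\le k\le n:\ Q(\check F_k)\le Q(\check F_{k'})+\eta_{k'}\text{ for all }k<k'\le n\}.
\]
If $\hat s=0$, report no subgroups. Otherwise let $\tilde\theta,\tilde\beta_j,\check a_j$ be the parameters of $\check F_{\hat s}$, and put $\tilde W_i=U_i+V_i^\T\tilde\theta$ and $b=\eta_{\hat s}/\hat s$.
\item {\sl Step 2}: Let $\tilde a_j$ minimize $\sum_{i\in\mathcal S_2}\varrho(Y_i-X_i^\T\tilde\beta_{j-1+\one(\tilde W_i>a)})$ over $a\in n^{-3}\mathbb Z$ with $|a-\check a_j|\le\eta_{\hat s}l$. Put $\tilde g(y)=m^{-1}\sum_{i\in\mathcal S_2}\mathsf k_\tau\{y-Y_i+\check F_{\hat s}(X_i,Z_i)\}$.
\end{itemize}

\noindent{\bf The Integrated Refining Stage.}
\begin{itemize}
\item {\sl Step 3}: Obtain $Y_i^*$ by adding independent noise with density $\mathsf k_\tau$ to $Y_i$. Define the windows $\mathcal I_j=\{i\in\mathcal S_3:|\tilde W_i-\tilde a_j|\le2bl^3\}$ and
\[
\hat\Lambda_j(a,\theta')=\prod_{i\in\mathcal I_j}\tilde g\big(Y_i^*-X_i^\T\tilde\beta_{j-1+\one(U_i+V_i^\T\theta'>a)}\big),\qquad
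\hat L_j(\theta')=\int_{|a-\tilde a_j|\le bl^3}\hat\Lambda_j(a,\theta')\,da .
\]
Let $\Pi$ be the distribution on $\{\|\theta'-\tilde\theta\|\le bl\}$ with density proportional to $\prod_j\hat L_j(\theta')^{1/2}$. Let $\hat\theta$ be its mean and $\hat\Sigma$ half its covariance matrix. Put
\[
\hat a_j=\int\!\!\int_{|a-\tilde a_j|\le bl^3}a\,\frac{\hat\Lambda_j(a,\theta')}{\hat L_j(\theta')}\,da\,\Pi(d\theta').
\]
\item {\sl Step 4}: On $\mathcal S_3\setminus\bigcup_j\mathcal I_j$, regress $Y_i$ by least squares on $X_i$ and $X_i\one(\tilde W_i>\tilde a_j)$, $j\le\hat s$. Keep the coefficients that exceed $\nu_n$ in absolute value and refit them. Call the result $\hat\gamma$.
\end{itemize}

\begin{remark}
The added noise makes the error density estimable whatever the error law. It costs no efficiency when $\tau$ tends to zero slowly. Taking the square root of the likelihood doubles the limiting covariance of $\Pi$, which is why $\hat\Sigma$ has the factor one half.
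\end{remark}

\subsection{Asymptotic Properties}

The integers $s,p,d$, the parameters, the law of $(X,Z)$ and the scale $\tau$ may depend on $n$. The law of $\epsilon$ and the constants $0<c_0<1<C_0$ do not. Each result holds along every sequence of models satisfying the conditions, and hence uniformly over such models.

\begin{condition}
The error is independent of $(X,Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$. The first entry of $X$ is $1$. For all unit vectors, $Ee^{(\be^\T X)^2/C_0^2}\le2$ and $Ee^{(\be^\T V)^2/C_0^2}\le2$.
\end{condition}

\begin{condition}
We have $\|\theta\|,\|\beta_j\|,|a_j|\le C_0-c_0$, $\|\delta_j\|\ge c_0$ and $a_{j+1}-a_j\ge c_0/s$.
\end{condition}

\begin{condition}
Given $(X,V)=(x,v)$, the score $W$ has a density $f(w|x,v)\le C_0$ whose square root is $C_0$-Lipschitz in $w$.
\end{condition}

\begin{condition}
If $s\ge1$, there are $\mathcal V\subset\mathbb R^d$ and $B>0$ such that the following hold for all unit vectors, with $\mathcal W=[a_1-c_0,\,a_s+c_0+2C_0B]$.
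(a) For $w\in\mathcal W$, $E\{f(w|X,V)\one(|\be^\T X|\ge c_0)\mid V\}\ge c_0$ on $\{V\in\mathcal V\}$.
(b) For an independent copy $V'$ of $V$, $P\{V,V'\in\mathcal V,\ c_0\le\be^\T(V-V')\le B\}\ge c_0$.
\end{condition}

Let $g_\tau$ be the convolution of the error law with $\mathsf k_\tau$. For a positive density $g$, consider the bound
\begin{equation}\label{chi}
\int\frac{g(y-t)^2}{g(y)}\,dy\le e^{C_0(1+t^2)}\quad\text{for all }t\in\mathbb R .
\end{equation}

\begin{condition}
We have $l^{-1/3}\le\tau\le1$, and $g_\tau$ satisfies (\ref{chi}).
\end{condition}

\begin{condition}
We have $\{(s+1)p+d\}\log^{10}n\le\sqrt n$ for large $n$.
\end{condition}

\begin{remark}
Condition 5 holds for every error law if $\tau=1$, because $g_\tau(y-t)\le e^{|t|/\tau}g_\tau(y)$. If $\epsilon$ has a density satisfying (\ref{chi}), then every $g_\tau$ satisfies it, by convexity of $(x,y)\mapsto x^2/y$. With a suitable $C_0$, this covers normal densities and all densities with a Lipschitz logarithm. The design conditions hold in any dimension when $Z$ and the non-constant part of $X$ are independent centered normal vectors with eigenvalues bounded away from $0$ and $\infty$. They also allow discrete $V$. Condition 4(a) plays the role of the requirement $E(XX^\T|Z)>0$ of Li, Li and Jin (2018). We need two error moments where they need four. On the other hand, we assume sub-Gaussian covariates and errors independent of $X$.
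\end{remark}

The first theorem concerns the number of subgroups. It includes the case $s=0$.

\begin{theorem}\label{thm1}
Under Conditions 1--4 and 6, $P(\hat s=s)\to1$.
\end{theorem}

From now on $s\ge1$. For the lower bounds, let $\mathcal N$ be the set of models obtained from the given one by replacing $(\theta,a)$ with $(\theta',a')$, where $\|\theta'-\theta\|\le lr/n$ and $\max_j|a_j'-a_j|\le n^{-1/2}$. The values of $s$ and $\gamma$ and the laws of $(X,Z)$ and $\epsilon$ are held fixed, so a competing estimator may know them. For large $n$, all models in $\mathcal N$ satisfy the conditions with $c_0/2$ in place of $c_0$ (see Section S.4). Estimators may be randomized.

\begin{theorem}\label{thm2}
Suppose that Conditions 1--6 hold.
\begin{itemize}
\item[(a)] Upper bound:
\[
\|\hat\theta-\theta\|=O_p\Big\{\frac1n\Big(\sqrt{\frac ds}+\frac ds\Big)\Big\},\qquad
\frac1s\sum_{j=1}^s|\hat a_j-a_j|=O_p\Big(\frac{1+d/s}{n}\Big).
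\]
\item[(b)] Lower bound: if $\epsilon$ has a density satisfying (\ref{chi}), there is $c>0$ such that every estimator $T_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal N}P_{\theta',a'}\Big\{\|T_n-\theta'\|\ge\frac cn\Big(\sqrt{\frac ds}+\frac ds\Big)\Big\}\ge\frac12 .
\]
\end{itemize}
\end{theorem}

To state the limit laws, let $\mathcal E_j(g)$ be the plane model with
\[
\mu_j(dx,dv)=f(a_j|x,v)P(X\in dx,V\in dv),\quad g_0=g(y-x^\T\beta_{j-1}),\quad g_1=g(y-x^\T\beta_j).
\]
Let $J_j(g)$ be its information (\ref{score}), and put $\mathcal J(g)=\sum_{j=1}^sJ_j(g)$. Let $\mathcal G$ be the support of $\gamma$. Put $\mathbb X=(X^\T,X^\T\one(W>a_1),\dots,X^\T\one(W>a_s))^\T$ and $\Upsilon=E(\mathbb X_{\mathcal G}\mathbb X_{\mathcal G}^\T)$.

\begin{theorem}\label{thm3}
Suppose that Conditions 1--6 hold.
\begin{itemize}
\item[(a)] Oracle property: if $\nu_n\sqrt n/(s\sqrt p)\to\infty$ and $\min_{k\in\mathcal G}|\gamma_k|\ge2\nu_n$, then $\hat\gamma$ has support $\mathcal G$ with probability tending to one. For any sequence of unit vectors,
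\[
\sqrt n\,\be^\T\Upsilon^{1/2}(\hat\gamma_{\mathcal G}-\gamma_{\mathcal G})\overset{D}{\to}N(0,\sigma^2),
\]
and this statistic is asymptotically independent of $(\hat\theta,\hat a)$.
\item[(b)] Asymptotic normality: let $d$ be fixed and $s\to\infty$. Then $\mathcal J=\mathcal J(g_\tau)$ satisfies $csI_d\preceq\mathcal J\preceq CsI_d$, and
\[
n\mathcal J^{1/2}(\hat\theta-\theta)\overset{D}{\to}N(0,I_d),\qquad n^2\mathcal J^{1/2}\hat\Sigma\mathcal J^{1/2}=I_d+o_p(1).
\]
For any sequence of indices $j$, the Prokhorov distance between the law of $n(\hat a_j-a_j)$ and the law of $\bar\alpha(0)$ in $\mathcal E_j(g_\tau)$ tends to zero.
\item[(c)] Efficiency: in (b), suppose also that $\epsilon$ has a density $g$ satisfying (\ref{chi}) and that $\tau=l^{-1/3}$. Then (b) holds with $g$ in place of $g_\tau$. Let $\mathsf w\ge0$ be bounded and continuous with convex symmetric sublevel sets. Every estimator $T_n$ satisfies
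\[
\liminf_{n\to\infty}\ \sup_{\mathcal N}E_{\theta',a'}\,\mathsf w\{n\mathcal J(g)^{1/2}(T_n-\theta')\}\ge E\,\mathsf w\{N(0,I_d)\},
\]
and for $T_n=\hat\theta$ the supremum converges to the right side.
\end{itemize}
\end{theorem}

The variable $\bar\alpha(0)$ is the error of the posterior mean of a threshold when the slope is known. Thus, in the setting of (b), not knowing $\theta$ has no first-order effect on the threshold estimates. Part (b) also gives a confidence region at once, with no resampling.

\begin{corollary}
In the setting of Theorem \ref{thm3}(b), $(\hat\theta-\theta)^\T\hat\Sigma^{-1}(\hat\theta-\theta)\overset{D}{\to}\chi^2_d$. The resulting confidence ellipsoid has asymptotically exact level and diameter $O_p\{1/(n\sqrt s)\}$.
\end{corollary}

\section{Discussion}

With $p$ and $d$ fixed, Condition 6 allows rates for the slope as fast as $n^{-5/4}$, up to logarithms. We do not know whether (\ref{rate}) remains the minimax rate when $s$ exceeds $\sqrt n$. Our argument replaces the true subgroup coefficients by estimates, and its bound on that error is then no longer small. The normal limit is proved only for fixed $d$, and heteroscedastic errors are not covered.

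The procedure was designed for the proofs. The cost of the search in Step 1 is exponential in $p+d$, the powers of $\log n$ are not optimized, and we have not studied it numerically. Steps 3 and 4 use the locating stage only through the bounds of Lemma \ref{pilot} and the form of $\tilde g$, so a faster search with the same accuracy could replace it.

\section*{Supplementary Materials}

We use the following standard facts.
\begin{itemize}
\item[(P1)] For a Poisson process with intensity $\nu$, $E\exp\sum_i\varphi_i=\exp\int(e^\varphi-1)d\nu$. If $\varphi$ vanishes outside a set of finite $\nu$-measure and this integral is zero, then $\exp\sum_i\varphi_i$ is the likelihood ratio of the process with intensity $e^\varphi\nu$. The total variation distance between two finite Poisson processes is at most the Hellinger distance $H$ between their intensities (Reiss, 1993).
\item[(P2)] The total variation distance between ${\rm Bin}(N,x)$ and ${\rm Poisson}(Nx)$ is at most $x$ (Barbour and Hall, 1984).
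\item[(P3)] If $\xi_1,\dots,\xi_m$ are i.i.d.\ and $E|\xi_1|^k\le k!\,vM^{k-2}/2$ for all $k\ge2$, then $P\{|\bar\xi-E\xi_1|>\sqrt{2vx/m}+Mx/m\}\le2e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).
\item[(P4)] Suppose that the ratios $dP_{n,t}/dP_{n,0}$, $t\in\mathbb R^d$, converge under $P_{n,0}$ in finite-dimensional distribution to $\exp(t^\T\xi-\|t\|^2/2)$, where $\xi\sim N(0,I_d)$. Then, for $\mathsf w$ as in Theorem \ref{thm3} and all estimators $T_n$, $\sup_F\liminf_n\max_{t\in F}E_{n,t}\mathsf w(T_n-t)\ge E\mathsf w(\xi)$, where $F$ ranges over finite sets. This is the H\'ajek--Le Cam theorem (van der Vaart, 1998, Chapters 8 and 9).
\end{itemize}

\subsection*{S.1 Proof of Proposition \ref{prop}}

\emph{Tail bounds.} Put $t_i=w_i+v_i^\T u$. For $k\in\mathbb Z$ define
\[
M_k(u)=\sup_{k\le\alpha\le k+1}\Lambda(\alpha,u),\qquad O_k=\sum_{k<t_i\le k+1}|\lambda_i|,\qquad \bar V_k=\sum_{k<t_i\le k+1}|\be^\T v_i| .
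\]
By (P1) and (\ref{R1}), $Ee^{\kappa O_k}\le C$ and $Ee^{\kappa\bar V_k}\le C$. By (P1), (\ref{R1}), (\ref{R2}) and the Cauchy--Schwarz inequality,
\begin{align*}
\log E\Lambda(\alpha,u)^{1/2}&=-\tfrac12\int|\alpha-v^\T u|H^2(g_0,g_1)\,d\mu\le-c(|\alpha|+\|u\|),\\
\log E\Lambda(\alpha,u)^{-\kappa/2}&\le\iint|\alpha-v^\T u|e^{\kappa|\lambda|/2}(g_0+g_1)\,dy\,d\mu\le C(|\alpha|+\|u\|).
\end{align*}
We have $M_k(u)\le\Lambda(k,u)e^{O_k}$, and $L(u)^{-\kappa/2}\le\int_0^1\Lambda(\alpha,u)^{-\kappa/2}d\alpha$ by Jensen's inequality. Hence
\begin{equation}\label{tail}
EM_k(u)^{\kappa/2}\le Ce^{-c(|k|+\|u\|)},\qquad EL(u)^{-\kappa/2}\le Ce^{C\|u\|}.
\end{equation}
Moreover $L^{\kappa/2}\le\sum_kM_k^{\kappa/2}$, and $\int_k^{k+1}\pi_u\le\min(1,M_k/L)\le(M_k/L)^{\kappa/4}$. So $0<L(u)<\infty$ almost surely, and the Cauchy--Schwarz inequality gives, for some $c_2>0$,
\begin{equation}\label{tail2}
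ER(u)^{\kappa/4}\le Ce^{-c\|u\|},\quad ER(u)^{-\kappa/4}\le Ce^{C\|u\|},\quad E\!\int e^{c_2|\alpha|}\pi_u\le Ce^{C\|u\|}.
\end{equation}

\emph{An invariance identity.} Let $T_{\alpha,u}$ replace each $w_i$ by $w_i+v_i^\T u-\alpha$. Under the law with density $\Lambda(\alpha,u)$, the process $T_{\alpha,u}\omega$ has the original intensity. Thus $E\{\Lambda(\alpha,u)\Phi(T_{\alpha,u}\omega)\}=E\Phi(\omega)$ for $\Phi\ge0$. From the definition,
\[
\Lambda(\alpha',u')\circ T_{\alpha,u}=\Lambda(\alpha+\alpha',u+u')/\Lambda(\alpha,u),
\]
and so $\pi_{-u}(-\alpha)\circ T_{\alpha,u}=1/L(0)$. Apply the change of measure to $\pi_{-u}(-\alpha)\Phi$ and integrate over $\alpha$. This gives
\begin{equation}\label{inv}
E\Big\{R(u)\int\Phi(T_{\alpha,u}\omega)\,\pi_u(\alpha)\,d\alpha\Big\}=E\Phi(\omega).
\end{equation}
If $\Phi$ is unchanged by the translations $T_{\alpha,0}$, as $R(u')$ and $S$ are, the left side is $E\{R(u)\,\Phi\circ T_{0,u}\}$. In particular $ER(u)=1$.

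The function $x\mapsto\log ER(u)^x$ is convex and vanishes at $1$. So (\ref{tail2}) implies $ER(u)^x\le Ce^{-c\|u\|}$ for $x=1/2$ and $x=3/4$. For $c_1\le2c_2/3$, the inequalities of H\"older and Jensen give
\[
E\Big\{R(u)\int e^{c_1|\alpha|}\pi_u\Big\}^{1/2}\le\{ER(u)^{3/4}\}^{2/3}\Big\{E\int e^{c_2|\alpha|}\pi_u\Big\}^{c_1/(2c_2)} .
\]
Taking $c_1$ small proves (b).

Let $\chi(u)=\|R(u)^{1/2}-1\|_2$, so that $\chi(u)^2=2-2ER(u)^{1/2}$. Identity (\ref{inv}) with $\Phi=\{R(u')^{1/2}-1\}^2$ gives $\|R(u+u')^{1/2}-R(u)^{1/2}\|_2=\chi(u')$. Therefore $\chi(ku)\le k\chi(u)$ for integers $k\ge1$. Since $\chi(u)\ge1$ for $\|u\|\ge C$, it follows that
\begin{equation}\label{chilow}
\chi(u)\ge c\min(\|u\|,1).
\end{equation}
Together with $ER(u)^{1/2}\le Ce^{-c\|u\|}$, this proves the second claim of (a).

\emph{Moments of the score.} The $w_i$ form a homogeneous Poisson process whose rate lies in $[c,C]$, by (\ref{R1}) and (\ref{R2}). Let $\Gamma$ be the length of the gap containing $0$, let $\Gamma'$ be the length of the next gap to the right, and let $\lambda'$ belong to the point between them. These three variables are independent, $\Gamma$ is gamma with shape $2$, and $\Gamma'$ is exponential. Also $L(0)\ge\max(\Gamma,\Gamma'e^{-\lambda'})$.

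Use (\ref{inv}) with $u=0$ and $\Phi=L(0)^{-1-\kappa/2}/\Gamma$. Since $L(0)\circ T_{\alpha,0}=1/\pi_0(\alpha)$ and $\pi_0$ is constant on gaps, the integral in (\ref{inv}) is the sum of $\pi_0^{2+\kappa/2}$ over all gaps. Hence $\pi_{\max}=\sup_\alpha\pi_0(\alpha)$ satisfies
\[
E\pi_{\max}^{2+\kappa/2}\le E\Phi\le E\Gamma^{-2+\kappa/2}\;E\Gamma'^{-\kappa}\;Ee^{\kappa\lambda'}\le C .
\]
As $1/L(0)=\pi_0(0)\le\pi_{\max}$, we have
\[
\bar S:=\sum_i|\be^\T v_i|\,|\pi_0(w_i-)-\pi_0(w_i)|\le\pi_{\max}\sum_k\bar V_k\min\{1,M_k(0)\}.
\]
The last sum has bounded moments of every order, by (\ref{tail}) and Minkowski's inequality. H\"older's inequality gives $E|\be^\T S|^q\le E\bar S^q\le C$ with $q=2+\kappa/4$.

\emph{Differentiation.} Put $\dot L(u)=\sum_iv_i\{\Lambda(t_i-,u)-\Lambda(t_i,u)\}=L(u)\,S\circ T_{0,u}$. The function $t\mapsto\int_{-k}^k\Lambda(\alpha,t\be)d\alpha$ is continuous and piecewise linear. Its derivative is the part of $\be^\T\dot L(t\be)$ with $|t_i|<k$. These derivatives are bounded by $L(0)R(t\be)\,\bar S\circ T_{0,t\be}$, which is almost surely locally integrable in $t$ by (\ref{inv}). Letting $k\to\infty$ shows that $L(t\be)$ is locally absolutely continuous, and for $x>0$,
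\begin{equation}\label{ftc}
R(u)^x-1=x\int_0^1R(tu)^x\,u^\T S\circ T_{0,tu}\,dt .
\end{equation}
By (\ref{inv}), the integrand has $L^{1/x}$ norm $\|u^\T S\|_{1/x}$. Taking $x=1/2$ and $x=1/q$ gives $\chi(u)\le C\|u\|$ and $P\{R(u)<1/2\}\le C\|u\|^q$.

For $\|u\|\le1$, the variable $\log R(u)$ has bounded moments of every order by (\ref{tail2}). Since $q>2$, H\"older's inequality yields
\[
-E\log R=\chi^2+E\{2(R^{1/2}-1)-\log R\}\le C\chi^2+E\{|\log R|\one(R<1/2)\}\le C\|u\|^2 .
\]
For $\|u\|\ge1$, Jensen's inequality gives $-E\log R\le(4/\kappa)\log ER^{-\kappa/4}\le C\|u\|$. This completes (a).

\emph{Continuity.} Take two sequences of models satisfying (\ref{close}), any unit vectors $\be$, and $\|u_n\|\to0$. Couple the processes so that they share a Poisson process whose intensity is the minimum of the two. We claim that
\begin{equation}\label{cont}
L'(u_n)-L(0),\qquad \be^\T\{\dot L'(u_n)-\dot L(0)\},\qquad\int\alpha\{\Lambda'(\alpha,u_n)-\Lambda(\alpha,0)\}d\alpha
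\end{equation}
are $o_p(1)$. By (\ref{close}), $g_k'/g_k\to1$ in $g_k\,dy\,d\mu$-measure for $k=0,1$. By (\ref{R1}) the same holds in $(g_0+g_1)\,dy\,d\mu$-measure, so $\lambda-\lambda'\to0$ in that measure, where now $\lambda'=\log(g_1'/g_0')$.

Fix an integer $A$. With probability tending to one, the processes agree on $|w|\le A$, and $T_{0,u_n}$ neither reorders these points nor moves any point across $\pm A$. Their number and their values $\lambda_i$ and $\be^\T v_i$ are tight. Their displacements and the differences $\lambda_i-\lambda_i'$ are $o_p(1)$. So the contributions of $[-A,A]$ to (\ref{cont}) are $o_p(1)$. In either model, the other contributions are at most $\sum_{|k|\ge A}(2+|k|+\bar V_k)M_k$. By (\ref{tail}), the moment of order $\kappa/4$ of this sum is at most $Ce^{-cA}$. Letting $A\to\infty$ proves the claim.

Since $1/L(0)$ is tight, the choice $u_n=0$ gives $\bar\alpha'(0)-\bar\alpha(0)=o_p(1)$ and $\be^\T(S'-S)=o_p(1)$. The $L^q$ bound on the scores then gives (d).

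Taking the two models equal gives $\bar\alpha(u_n)-\bar\alpha(0)=o_p(1)$ and
\[
R(u_n)^{1/2}\,\be^\T S\circ T_{0,u_n}-\be^\T S=o_p(1).
\]
The squares of these variables are uniformly integrable. Indeed $R(u_n)\to1$ in $L^1$, and by (\ref{inv}) the part of $E\{R(u_n)(\be^\T S\circ T_{0,u_n})^2\}$ where $|\be^\T S\circ T_{0,u_n}|>A$ is at most $CA^{2-q}$. So the convergence holds in $L^2$. As the sequences were arbitrary, (\ref{ftc}) with $x=1/2$ gives the uniform expansion in (c). Finally, that expansion gives $ES=0$, because $ER^{1/2}-1=O(\|u\|^2)$, and $J\succeq cI_d$, by (\ref{chilow}). \qed

\subsection*{S.2 The locating stage and the proof of Theorem \ref{thm1}}

Inequalities from here on are for large $n$. Write $D=D_s$ and $\eta=\eta_s$. Condition 6 gives $s\eta\le l^{-13}$ and $\eta l\le n^{-1/2}$.

Condition 4(a) implies that, for $w\in\mathcal W$ and $\|z\|\le2C_0$,
\begin{equation}\label{F1}
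E[f(w|X,V)\min\{(X^\T z)^2,1\}\mid V]\ge c\|z\|^2\quad\text{on }\{V\in\mathcal V\}.
\end{equation}
By Condition 4(b), the left side of the next display is at least $c_0^2\|u\|/2$ and at least $c_0|\alpha|-C\|u\|$. Therefore
\begin{equation}\label{F2}
E\{|\alpha-V^\T u|\one(V\in\mathcal V)\}\ge c(|\alpha|+\|u\|).
\end{equation}

The minimizer of $t\mapsto E\varrho(\epsilon-t)$ tends to zero, since $E\varrho'(\epsilon-t)\to-2t$. Except in the proof of Theorem \ref{thm3}(a), we subtract it from $\epsilon$ and add it to the intercepts. This changes neither the data nor the plane models. The function $\phi(t)=E\varrho(\epsilon+t)-E\varrho(\epsilon)$ then has $\phi'(0)=0$ and $0\le\phi''\le2$, with $\phi''\ge1$ on $[-1,1]$. Hence $\min(t^2,1)/2\le\phi(t)\le t^2$.

The following lemma contains Theorem \ref{thm1}.

\begin{lemma}\label{pilot}
With probability tending to one, $\hat s=s$. If $s\ge1$ and $l^{-1/3}\le\tau\le1$, then with probability tending to one, $b=\eta/s$ and
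\[
\|\tilde\theta-\theta\|\le Cb,\quad\max_j|\tilde a_j-a_j|\le bl^2,\quad\sum_j\|\tilde\beta_j-\beta_j\|^2\le Cs\eta,\quad H^2(\tilde g,g_\tau)\le\eta l+n^{-3/5}.
\]
\end{lemma}

\begin{proof}
\emph{Risk of the selected fit.} Let $F_0$ be the true regression function. For $F\in\mathcal F_k$, $k\le n$, put $G=F_0-F$, $\xi=\varrho(\epsilon+G)-\varrho(\epsilon)$ and $\mathcal R(F)=E\xi=E\phi(G)$. The variable $|G|$ is at most the maximum of $n^3$ sub-Gaussian variables, so $E|G|^i\one(|G|>l)\le i!\,C^i/n$ for all $i\ge2$. Since $|\xi|\le2l|G|$,
\[
E|\xi|^i\le i!\,(Cl^2)^i\{\mathcal R(F)+1/n\}.
\]
Also $\log|\mathcal F_k|\le CD_kl$. By (P3) and a union bound, with probability tending to one,
\[
|Q(F)-Q(F_0)-\mathcal R(F)|\le\mathcal R(F)/2+C\eta_k/l\quad\text{for all }k\le n,\ F\in\mathcal F_k .
\]
Rounding the true parameters to the grid changes the subgroup with probability at most $Cs\sqrt d\,n^{-3}$, and gives an element of $\mathcal F_s$ with $\mathcal R\le C/n$. So $Q(\check F_s)-Q(F_0)\le C\eta/l$, while $Q(\check F_k)-Q(F_0)\ge-C\eta_k/l$ for all $k$. It follows that $\hat s\le s$, which settles the case $s=0$. It follows next that $Q(\check F_{\hat s})\le Q(\check F_s)+\eta$, and so $\mathcal R(\check F_{\hat s})\le3\eta$.

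\emph{From risk to parameters.} Let $\beta(\cdot)$ and $\tilde\beta(\cdot)$ be the true and fitted coefficients, as step functions of their scores. Put $\vartheta=\tilde\theta-\theta$ and
\[
\Xi(t)=\int_{\mathcal W}\|\beta(w)-\tilde\beta(w+t)\|^2dw .
\]
By (\ref{F1}), $E\{\Xi(V^\T\vartheta)\one(V\in\mathcal V)\}\le C\eta$. If $x=t-t'\in[0,2C_0B]$, the triangle inequality gives
\[
2\Xi(t)+2\Xi(t')\ge\int_{a_1-c_0}^{a_s}\|\beta(w)-\beta(w+x)\|^2dw\ge c_0^2\min(sx,c_0/s).
\]
For the last step, use the intervals $(a_j-x,a_j]$ when $x\le c_0/s$, and $(a_s-c_0/s,a_s]$ otherwise. Take $t=V^\T\vartheta$ and $t'=V'^\T\vartheta$ and apply Condition 4(b). This gives $\min(s\|\vartheta\|,1/s)\le C\eta$. Since $s\eta\to0$, we get $\|\vartheta\|\le C\eta/s$.

By Markov's inequality there is a $t$ with $|t|\le C\|\vartheta\|$ and $\Xi(t)\le C\eta$. If $\tilde\beta(\cdot+t)$ is constant on $(a_j-x,a_j+x)$ with $x\le c_0/s$, then $\Xi(t)\ge c_0^2x/2$. So $\tilde\beta(\cdot+t)$ jumps within $C\eta$ of every $a_j$, and these jumps are distinct. Thus $\hat s=s$ and $|\check a_j-a_j|\le C\eta$. For each $j$, the integrand of $\Xi(t)$ now equals $\|\beta_j-\tilde\beta_j\|^2$ on an interval of length at least $c_0/(2s)$. This gives the bound on the coefficients.

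\emph{Thresholds.} Condition on $\mathcal S_1$. The grid point $a^\circ$ nearest to $a_j$ is a candidate in Step 2. Let $a>a_j+bl^2$ be another candidate; the other side is symmetric. Its criterion minus that of $a^\circ$ is a sum of $m$ copies of
\[
\xi=\one(a^\circ<\tilde W\le a)\{\varrho(Y-X^\T\tilde\beta_{j-1})-\varrho(Y-X^\T\tilde\beta_j)\}.
\]
The factor in braces is at most $2l|X^\T(\tilde\beta_j-\tilde\beta_{j-1})|$ in absolute value. By Condition 3, $E|\xi|^i\le i!\,(Cl)^i(a-a_j)$, and replacing the indicator by $\one(a_j<W\le a)$ changes $E\xi$ by at most $Clb$. This slab lies in subgroup $j$, because $\eta l=o(1/s)$. So (\ref{F1}) and the bounds on $\phi$ give
\[
E\xi\ge(c-Cs\eta)(a-a_j)-Clb\ge c(a-a_j)/2 .
\]
By (P3), the sum is nonpositive with probability at most $2e^{-cm(a-a_j)/l^2}\le2e^{-cl^6}$. Take a union bound over $j$ and $a$.

\emph{Density.} Let $g^\circ$ be $\tilde g$ computed from the true errors. Direct calculation gives $H^2\{\mathsf k_\tau,\mathsf k_\tau(\cdot-t)\}\le C\tau^{-2}\min(t^2,1)$. By convexity of $H^2$, $EH^2(\tilde g,g^\circ)\le C\eta/\tau^2=o(\eta l)$. Since ${\rm Var}\,g^\circ(y)\le g_\tau(y)/(2m\tau)$,
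\[
EH^2(g^\circ,g_\tau)\le\int\min\Big\{\frac1{2m\tau},2g_\tau(y)\Big\}dy\le\inf_{A>0}\Big(\frac A{m\tau}+\frac C{A^2}\Big)=o(n^{-3/5}).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection*{S.3 Reduction to independent plane models}

When studying the estimator, we condition on $\mathcal S_1$ and $\mathcal S_2$ and assume the conclusions of Lemma \ref{pilot}. All bounds are uniform over such outcomes. Let $\tilde{\mathcal E}_j$ be the plane model with measure $\mu_j$ and densities $\tilde g(y-x^\T\tilde\beta_{j-1})$ and $\tilde g(y-x^\T\tilde\beta_j)$.

\begin{lemma}\label{reg}
The models $\tilde{\mathcal E}_j$ and $\mathcal E_j(g_\tau)$ are regular with common constants. So are the $\mathcal E_j(g)$, if the error has a density $g$ satisfying (\ref{chi}).
\end{lemma}

\begin{proof}
The first bound in (\ref{R1}) follows from Conditions 1 and 3. Suppose that $g_0$ and $g_1$ are translates, at distance $t$, of a density satisfying (\ref{chi}). Then $\int e^{|\lambda|}(g_0+g_1)dy\le4e^{C_0(1+t^2)}$, and Jensen's inequality gives $\int e^{\kappa|\lambda|}(g_0+g_1)dy\le4e^{\kappa C_0(1+t^2)}$. For $t=x^\T z$ with $\|z\|\le2C_0$, this has a bounded $\mu_j$-integral when $\kappa$ is small.

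For $\tilde{\mathcal E}_j$, first consider the $(x,y)$ at which $\tilde g/g_\tau\in[1/2,2]$ at both residuals. There the integrand in (\ref{R1}) is at most four times the one built from $g_\tau$ and $\tilde\beta_{j-1},\tilde\beta_j$. The set $\{\tilde g/g_\tau\notin[1/2,2]\}$ has $\tilde g$-mass at most $CH^2(\tilde g,g_\tau)\le Cn^{-1/2}$, and $\tilde g(y-t)\le e^{|t|/\tau}\tilde g(y)$. So the remaining $(x,y)$ contribute at most
\[
Cn^{-1/2}Ee^{2|X^\T(\tilde\beta_j-\tilde\beta_{j-1})|/\tau}\le Cn^{-1/2}e^{C/\tau^2}\to0 .
\]

Each of the three densities puts mass at least $0.9$ on a fixed interval. So its Hellinger distance from its translate by $t$ is at least $c$ for $|t|\ge C$. This distance is subadditive in $t$, hence at least $c\min(|t|,1)$ for all $t$. Now (\ref{F1}) and (\ref{F2}) give (\ref{R2}).
\end{proof}

The next lemma serves both the upper and the lower bounds. Take nonrandom $K,\tilde u,\tilde\alpha_j$ with
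\begin{equation}\label{win}
K\le\sqrt n,\qquad\|\tilde u\|\le K/l,\qquad\max_j|\tilde\alpha_j|\le K-(1+r)l^3,
\end{equation}
and define the windows $\mathcal B_j=\{|w+v^\T\tilde u-\tilde\alpha_j|\le2K\}$. Consider independent regular plane models with measures $\mu_1,\dots,\mu_s$. Let $\Lambda_j^*$ be $\Lambda_j$ computed from the points in $\mathcal B_j$ only. Define $L_j^*$, $\pi^*_{j,u}$ and $\bar\alpha^*_j$ from $\Lambda_j^*$ with $\alpha$ restricted to $|\alpha-\tilde\alpha_j|\le K$. From now on write
\[
R(u)=\prod_{j=1}^sR_j(u),\qquad R^*(u)=\prod_{j=1}^sL_j^*(u)/L_j^*(0).
\]

\begin{lemma}\label{red}
\begin{itemize}
\item[(a)] Take $N\in[n/2,n]$ observations from (\ref{model}) with error density $g$. Record those in $\mathcal B_j$, in the coordinate $w=N(W-a_j)$, for $j=1,\dots,s$. Their joint law is within $o(1)$ in total variation of the law of independent processes from $\mathcal E_j(g)$ restricted to $\mathcal B_j$.
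\item[(b)] For nonrandom $u$, uniformly over $\|u\|\le lr$, we have $\prod_jL_j^*(u)/L_j(u)=1+o_p(1)$ and $\max_j|\bar\alpha_j^*(u)-\bar\alpha_j(u)|=o_p(1)$.
\item[(c)] There is an event $\mathcal A$ with $P(\mathcal A)\to1$ such that, for $\|u\|\le K/l$, $x>0$ and functions $\varphi_j\ge0$,
\[
P\Big\{\mathcal A,\ R^*(u)\prod_j\int\varphi_j\pi^*_{j,u}>2x\Big\}\le2P\Big\{R(u)\prod_j\int\varphi_j\pi_{j,u}>x\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The windows are disjoint, since $K/N=o(1/s)$. An observation lies in one of them with probability at most $CsK/n\to0$. By (P2), we may replace the recorded observations by a Poisson process with the same intensity. In both processes, the expected number of window points with $|v^\T\tilde u|>K$ is at most $CsKe^{-cl^2}\to0$. The other points have $|w|\le4K$. There the intensities differ only in that one has the factor $f(a_j+w/N|x,v)$ and the other $f(a_j|x,v)$. By Condition 3, their squared Hellinger distance is at most $CsK^3/n^2\le Cs/\sqrt n\to0$. Apply (P1).

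(b) Put $\tilde w=w+v^\T\tilde u-\tilde\alpha_j$. Let $\Omega_u$ be the event that no point outside the windows has $|\tilde w|-K\le|v^\T u|+|v^\T\tilde u|$. It is independent of the window data. For $\|u\|\le K/l$,
\[
P(\Omega_u^c)\le CsE(|V^\T u|+|V^\T\tilde u|-K)_+\le CsKe^{-cl^2}\to0 .
\]
On $\Omega_u$, for $|\alpha-\tilde\alpha_j|\le K$, both $w$ and $w+v^\T u-\alpha$ have the sign of $\tilde w$ at every outside point. So $\Lambda_j^*(\alpha,u)=\Lambda_j(\alpha,u)$ for these $\alpha$. For $\|u\|\le lr$, Proposition \ref{prop}(b) and (\ref{win}) give
\[
E\sum_j\int_{|\alpha-\tilde\alpha_j|>K}(1+|\alpha|)\pi_{j,u}\le Cse^{Clr-c(1+r)l^3}\le n^{-1}.
\]
Both claims follow, using $|\bar\alpha_j^*|\le2\sqrt n$ for the second.

(c) Let $\mathcal A'=\{\prod_jL_j(0)\le2\prod_jL_j^*(0)\}$. Let $\mathcal A$ be the event that $\mathcal A'$ has conditional probability at least $3/4$ given the window data. By (b), $P(\mathcal A)\to1$. On $\mathcal A$, the event $\mathcal A'\cap\Omega_u$ has conditional probability at least $1/2$. The starred product in (c) depends only on the window data, and on $\mathcal A'\cap\Omega_u$ it is at most twice the unstarred product. This proves (c).
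\end{proof}

We record one consequence. By the definition of $r$, we have $d\le s\psi(r)\le4d$. For $\|u\|\le r$, Proposition \ref{prop}(a) therefore gives $E(\log R)_-\le-E\log R+ER\le Cd$. By Markov's inequality and Lemma \ref{red}(b),
\begin{equation}\label{small}
\sup_{\|u\|\le r}P\{\log R^*(u)<-xd\}\le C/x+o(1)\qquad(x\ge2).
\end{equation}

For the estimator, take $K=Nbl^3$, $\tilde u=N(\tilde\theta-\theta)$ and $\tilde\alpha_j=N(\tilde a_j-a_j)$. Then $Dl^{10}/2\le sK\le Dl^{10}\le\sqrt n$ and $1+r\le3D/s\le6K/l^{10}$. Lemma \ref{pilot} gives $\|\tilde u\|\le CK/l^3$ and $|\tilde\alpha_j|\le K/l$, so (\ref{win}) holds. On the windows, the squared Hellinger distance between the intensities of $\mathcal E_j(g_\tau)$ and $\tilde{\mathcal E}_j$, summed over $j$, is at most
\[
CK\Big\{sH^2(\tilde g,g_\tau)+\tau^{-2}\sum_j\|\tilde\beta_j-\beta_j\|^2\Big\}\le CDl^{10}(\eta l+n^{-3/5})\to0 .
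\]
By Lemma \ref{red}(a) and (P1), we may therefore treat the data in Step 3 as coming from independent models $\tilde{\mathcal E}_j$. For these models the estimated likelihood is the true one. In the coordinate $u=N(\theta'-\theta)$, the distribution $\Pi$ has density proportional to $R^*(u)^{1/2}$ on
\[
\mathcal U=\{\|u-\tilde u\|\le K/l^2\},\qquad\text{where }\{\|u\|\le lr\}\subset\mathcal U\subset\{\|u\|\le K/l\}.
\]
Moreover $N(\hat\theta-\theta)=\int u\,d\Pi$ and $N(\hat a_j-a_j)=\int\bar\alpha_j^*(u)\,d\Pi$.

\subsection*{S.4 Proof of Theorem \ref{thm2}}

(a) Let ${\rm vol}_r$ be the volume of $\{\|u\|\le r\}$. By (\ref{small}), Fubini's theorem and Markov's inequality, with probability at least $1-C/x-o(1)$ we have $R^*\ge e^{-xd}$ on half of this ball. Hence
\begin{equation}\label{den}
\int_{\mathcal U}R^*(u)^{1/2}du\ge e^{-O_p(d)}\,{\rm vol}_r .
\end{equation}
Since $\psi(xr)\ge x\psi(r)$ for $x\ge1$, we have $s\psi(\|u\|)\ge d(\|u\|/r-1)$ for all $u$. Also, for any $x>0$,
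\[
\int e^{-xd\|u\|/r}du=d!\,(xd)^{-d}\,{\rm vol}_r\le x^{-d}\,{\rm vol}_r .
\]
Lemma \ref{red}(c) and Proposition \ref{prop}(a) give $E\one_{\mathcal A}R^*(u)^{1/2}\le3e^{-cs\psi(\|u\|)}$ on $\mathcal U$. So for a small $c_3>0$,
\[
E\one_{\mathcal A}\int_{\mathcal U}e^{c_3d\|u\|/r}R^*(u)^{1/2}du\le e^{Cd}\,{\rm vol}_r .
\]
By Jensen's inequality, Markov's inequality and (\ref{den}),
\[
\frac{c_3d}r\int\|u\|\,d\Pi\le\log\int e^{c_3d\|u\|/r}d\Pi=O_p(d).
\]
This is the bound for $\hat\theta$.

For the thresholds, note that $e^{c_1|\bar\alpha_j^*(u)|}\le\int e^{c_1|\alpha|}\pi^*_{j,u}$. Lemma \ref{red}(c), Proposition \ref{prop}(b) and $s\ge d/r$ give
\[
E\one_{\mathcal A}\int_{\mathcal U}e^{c_1\sum_j|\bar\alpha_j^*(u)|/2}R^*(u)^{1/2}du\le3C^s\int e^{-cs\|u\|}du\le e^{C(s+d)}\,{\rm vol}_r .
\]
The same argument now gives $N\sum_j|\hat a_j-a_j|=O_p(s+d)$.

(b) In a model of $\mathcal N$, the score has conditional density $f\{w-v^\T(\theta'-\theta)|x,v\}$. Conditions 1--4 hold with $c_0/2$ once $\mathcal V$ is intersected with $\{|v^\T(\theta'-\theta)|\le c_0/4\}$. Thus the lemmas apply uniformly over $\mathcal N$.

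Let $\bar P_u$ be the law of the sample when the slope is $\theta+u/n$ and the thresholds $a_j'$ are drawn independently and uniformly from $[a_j-n^{-1/2},a_j+n^{-1/2}]$. Take $u_0,u_1$ with $\|u_0\|,\|u_1\|,\|u_1-u_0\|\le lr$. Work under $\bar P_{u_0}$ and condition on $a'$. Apply Lemma \ref{red} to this model with
\[
N=n,\qquad K=\sqrt n,\qquad\tilde u=0,\qquad\tilde\alpha_j=n(a_j-a_j').
\]
The draw $a'$ violates (\ref{win}) with probability at most $s(1+r)l^3/\sqrt n\to0$. Also $\max_i|V_i^\T(u_1-u_0)|<K$ with probability tending to one. On this event, as the parameters range over the two mixtures, only observations in a window $\mathcal B_j$ can change subgroup, and only between subgroups $j-1$ and $j$. The likelihood then factorizes over the windows, and
\begin{equation}\label{mix}
d\bar P_{u_1}/d\bar P_{u_0}=R^*(u_1-u_0).
\end{equation}

Fix a large $A$. A maximal $r/A$-separated subset $\{u_k\}$ of the ball of radius $r$ has at least $A^d$ points. The events $\mathcal C_k=\{\|n(T_n-\theta)-u_k\|<r/(2A)\}$ are disjoint. By (\ref{mix}), Lemma \ref{red}(a) and (\ref{small}), uniformly in $k$,
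\[
\bar P_{u_k}(\mathcal C_k)\le A^{d/2}\bar P_0(\mathcal C_k)+\bar P_{u_k}\Big(\frac{d\bar P_0}{d\bar P_{u_k}}<A^{-d/2}\Big)\le A^{d/2}\bar P_0(\mathcal C_k)+\frac C{\log A}+o(1).
\]
The average over $k$ is at most $A^{-1/2}+C/\log A+o(1)$, which is below $1/2$ for large $A$. Each $\bar P_{u_k}$ is a mixture of models in $\mathcal N$, so (b) holds with $c=1/(2A)$. \qed

\subsection*{S.5 Proof of Theorem \ref{thm3}}

(a) With probability tending to one, $\max_{i\in\mathcal S_3}|\tilde W_i-W_i|\le Cbl$. Then every observation used in Step 4 is assigned to its true subgroup. Let $\rho_j\ge c_0/s$ be the smaller of $1$ and the length of the score interval of subgroup $j$. By (\ref{F1}) and Condition 3,
\[
E\{XX^\T\one(\text{subgroup }j)\}\succeq c\rho_jI_p,\qquad E\{\|X\|^4\one(\text{subgroup }j)\}\le Cp^2\rho_j .
\]
Deleting the windows changes the first matrix by at most $Csbl^3=o(1/s)$ in norm. Let $\hat G_j$ be $N^{-1}\sum X_iX_i^\T$ over the retained members of subgroup $j$. Bounding the operator norm by the Frobenius norm gives
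\[
\sum_jE\|\hat G_j-E\hat G_j\|^2/\rho_j^2\le Cs^2p^2/n\to0 .
\]
So the Gram matrix of Step 4, divided by $N$, lies between $\{1\pm o_p(1)\}E\mathbb X\mathbb X^\T$ in the matrix order. Here we used that this order is preserved by the linear change from $(\beta_j)$ to $\gamma$. The same bounds hold for the submatrix indexed by $\mathcal G$.

Now condition also on the covariates. The first fit has mean squared error at most $Cs^2p/n=o(\nu_n^2)$, so the selected set is $\mathcal G$ with probability tending to one. For the least squares fit on $\mathcal G$, the statistic in (a) has the form $\sum_iz_i\epsilon_i$ with $\sum_iz_i^2=1+o_p(1)$. Each ratio $z_i^2/\sum_kz_k^2$ is at most the leverage of observation $i$ in the full regression, which is at most $Cs\max_i\|X_i\|^2/n=o_p(1)$. Lindeberg's theorem gives the conditional normal limit. Given $\mathcal S_1$, $\mathcal S_2$ and the covariates, Steps 3 and 4 use disjoint sets of errors. This gives the asymptotic independence.

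(b) Let $\tilde{\mathcal J}$ be the sum of the informations of the $\tilde{\mathcal E}_j$. By Lemma \ref{pilot} and $s\eta/\tau^2\to0$, the pairs $\tilde{\mathcal E}_j,\mathcal E_j(g_\tau)$ satisfy (\ref{close}) uniformly in $j$. Proposition \ref{prop}(c) and (d) give the bounds on $\mathcal J$ and $\|\tilde{\mathcal J}-\mathcal J\|=o(s)$.

Put $\Delta=\tilde{\mathcal J}^{-1/2}\sum_jS_j$ and $u_t=\tilde{\mathcal J}^{-1/2}t$. Lyapunov's theorem gives $\Delta\overset D\to N(0,I_d)$. Fix $t$ and let $\xi_j=2\{R_j(u_t)^{1/2}-1\}$. By Proposition \ref{prop}(c), $\sum_jE(\xi_j-u_t^\T S_j)^2\to0$. Also $E\xi_j=-E\xi_j^2/4$, because $ER_j=1$. With the $L^q$ bound on the scores, these facts give
\[
\sum_j\xi_j=t^\T\Delta-\|t\|^2/4+o_p(1),\qquad\sum_j\xi_j^2=\|t\|^2+o_p(1),\qquad\max_j|\xi_j|=o_p(1).
\]
Expanding $2\sum_j\log(1+\xi_j/2)$ and using Lemma \ref{red}(b), we obtain
\begin{equation}\label{lan}
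\log R^*(u_t)=t^\T\Delta-\|t\|^2/2+o_p(1).
\end{equation}

Set $R^*=0$ outside $\mathcal U$, and define
\[
\mathcal D(t)=(1+\|t\|^2)\big|R^*(u_t)^{1/2}-e^{t^\T\Delta/2-\|t\|^2/4}\big|+|\bar\alpha_j^*(u_t)-\bar\alpha_j(0)|\,R^*(u_t)^{1/2}.
\]
For fixed $t$, $\mathcal D(t)=o_p(1)$ by (\ref{lan}), Lemma \ref{red}(b) and Proposition \ref{prop}(c). Restrict to the event $\mathcal A\cap\{\|\Delta\|+|\bar\alpha_j(0)|\le A\}$, whose probability is close to one for large $A$. By Lemma \ref{red}(c), the tails of $R^*(u_t)^{1/2}$ and $|\bar\alpha^*_j(u_t)|R^*(u_t)^{1/2}$ on this event are dominated, up to constants, by that of
\[
\Big\{R(u_t)\int(1+\alpha^2)\pi_{j,u_t}\Big\}^{1/2}.
\]
For fixed $t$ this variable is bounded in $L^{4/3}$, by H\"older's inequality and Proposition \ref{prop}(b). For all $t$ its mean is at most $Ce^{-c(s-1)\psi(\|u_t\|)}\le Ce^{-c'\psi(\|t\|)}$ for some $c'>0$. So the restricted mean of $\mathcal D(t)$ tends to zero for each $t$ and has an integrable majorant. Dominated convergence gives $\int\mathcal D(t)dt=o_p(1)$.

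The function $e^{t^\T\Delta/2-\|t\|^2/4}$ is proportional to the $N(\Delta,2I_d)$ density. Hence, under $\Pi$, the variable $t$ has mean $\Delta+o_p(1)$ and covariance $2I_d+o_p(1)$, and $N(\hat a_j-a_j)=\bar\alpha_j(0)+o_p(1)$. Part (b) follows from $N/n\to1$ and Proposition \ref{prop}(d).

(c) Since $\int|g_\tau-g|\to0$, Proposition \ref{prop}(d) lets us replace $g_\tau$ by $g$ in (b). By Condition 3, the measures $\mu_j$ of the models in $\mathcal N$ are within $o(1)$ of the given ones in total variation, uniformly. So their total informations all equal $\mathcal J(g)+o(s)$. Applying (b) along arbitrary sequences from $\mathcal N$ shows that the maximal risk of $\hat\theta$ converges to $E\mathsf w\{N(0,I_d)\}$.

For the lower bound, put $u_t=\mathcal J(g)^{-1/2}t$ and $P_{n,t}=\bar P_{u_t}$. Use (\ref{mix}) with $u_0=0$. The coupling in Lemma \ref{red}(a) does not depend on $t$, and the proof of (\ref{lan}) applies to the plane models at the drawn thresholds. Thus the hypothesis of (P4) holds. Apply (P4) to $n\mathcal J(g)^{1/2}(T_n-\theta)$. For fixed $t$ and large $n$, the risk under the mixture $P_{n,t}$ is at most the maximal risk over $\mathcal N$. \qed

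\end{document}
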